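\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\nm}{{\sf N}}
\newcommand{\E}{{\sf E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\res}{\mathsf{e}}
\newcommand{\KL}{\mathrm{KL}}

\title{The critical number of particles for the PRticle filter approximation to predictive recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PRticle filter approximates the predictive recursion (PR) estimator of a mixing density by reweighting $T$ fixed particles. It is known to converge in $L_1$ as $T\to\infty$ when the sample size $n$ is held fixed. Here we determine how fast $T$ must grow with $n$. Let $W_n$ be the cumulative PR weight and $d$ the dimension of the compact mixing space. Under regularity conditions on the kernel, the $L_1$ error vanishes once $T\ge W_n^{D+\varepsilon}$, where $D=d/2$ if the mixture model is correct and $D=d$ otherwise. For the usual weights $1/(i+1)$, this amounts to about $(\log n)^{D+\varepsilon}$ particles. Neither exponent can be lowered: in normal mixtures, the error can diverge when $T\le W_n^{D-\varepsilon}$. The upper bounds are non-asymptotic, and the bound on the error averaged along the run is optimal up to a factor $W_n^{\varepsilon}$. We also show that the weighted particles estimate the mixing distribution consistently as $n,T\to\infty$ at any relative speed.

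\smallskip
\emph{Keywords and phrases:} importance sampling; mixture model; model misspecification; Monte Carlo error; predictive recursion.
\end{abstract}

\section{Introduction}

Consider independent and identically distributed (iid) observations $X_1,\ldots,X_n$, modeled by a density of the form
\begin{equation}\label{eq:mix}
m_P(x)=\int_\UU k(x\mid u)\,P(du),
\end{equation}
where the kernel $k$ is given and the mixing distribution $P$ is to be estimated. {\em Predictive recursion} (PR), due to \citet{nqz}, estimates $P$ in one pass through the data. Its consistency and convergence rates are studied in \citet{tmg} and \citet{mt}; see \citet{ff} for a recent application of that theory. These results concern the exact recursion, which requires an integral over $\UU$ at every step.

For multivariate $\UU$, \citet{dm} proposed the {\em PRticle filter}, in which all these integrals are computed from one sample of $T$ particles. Their Theorem~1 says that, for fixed data, the resulting approximation $\hat p_{n,T}$ converges almost surely in $L_1$ to the PR density $p_n$ as $T\to\infty$. It gives no rate. They leave open what happens when $n$ grows too, noting that an extension of their argument would need $T$ exponential in $n$ and suggesting that this many particles should not be necessary.

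The obstacle is feedback: an error in one normalizing constant enters all later importance weights. Sample size results for importance sampling with known weights \citep{agapiou,cd} therefore do not apply. PR can be viewed as a discretized Fisher--Rao gradient flow \citep{flores}, and fixed-particle versions of such flows appear in \citet{ywr} and \citet{llm}. The approximation theorem in the latter paper is again for a fixed time horizon and has no rate. A step-by-step Gronwall estimate costs a factor exponential in the sum of the step sizes, and for the related mirror descent algorithm exponential amplification does occur, even with convex objectives \citep{vssk}. We know of no earlier bound on the PRticle filter's error for growing $n$.

In this paper we show that, for iid data, the feedback costs almost nothing. After the review in Section~\ref{S:back}, Section~\ref{S:main} presents three results. Theorem~\ref{thm:main} gives finite-sample error bounds. With the weights $1/(i+1)$ used by Dixit and Martin, it shows that $(\log n)^{d/2+\varepsilon}$ particles suffice in a correctly specified $d$-dimensional model, and that $(\log n)^{d+\varepsilon}$ suffice under misspecification. Theorem~\ref{thm:lower} shows that both exponents are sharp. Theorem~\ref{thm:cons} answers their question about consistency as $n,T\to\infty$. Examples are given in Section~\ref{S:ex}, limitations are discussed in Section~\ref{S:concl}, and the appendices contain the proofs.

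\section{Background}\label{S:back}

\subsection{Predictive recursion}

Let $P_0$ be an initial guess, with density $p_0$ relative to some dominating measure $du$. We use the standard weights and record their cumulative sum:
\[
w_i=(i+1)^{-\gamma},\quad \gamma\in(1/2,1],\qquad W_n=2+\sum_{i=1}^n w_i .
\]
Thus $W_n$ is of order $\log n$ if $\gamma=1$ and of order $n^{1-\gamma}$ otherwise. The PR estimate $P_i$ has density $p_i=\Delta_i p_0$, where $\Delta_0\equiv1$ and
\begin{equation}\label{eq:pr}
\Delta_i(u)=\Delta_{i-1}(u)\Bigl\{1-w_i+w_i\frac{k(X_i\mid u)}{m_{P_{i-1}}(X_i)}\Bigr\}.
\end{equation}

\subsection{The PRticle filter}

Draw $U_1,\ldots,U_T$ iid from $P_0$, independently of the data. Starting at $\hat\Delta_0\equiv1$, the filter computes
\begin{equation}\label{eq:filter}
\hat\Delta_i(u)=\hat\Delta_{i-1}(u)\Bigl\{1-w_i+w_i\frac{k(X_i\mid u)}{m_{\hat P_{i-1}}(X_i)}\Bigr\},
\qquad \hat P_i=\frac1T\sum_{t=1}^T\hat\Delta_i(U_t)\,\delta_{U_t}.
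\end{equation}
(Our $\hat\Delta_i$ is $\hat\Delta_{i+1}$ in \citet{dm}.) There are two outputs. The weighted particle measure $\hat P_i=\hat P_{i,T}$ is exactly PR started at the empirical distribution $\hat P_0$, so it is a probability measure. The density approximation $\hat p_{i,T}=\hat\Delta_i p_0$ is defined on all of $\UU$ and need not integrate to one. Its error, and the weighted average of this error along the run, are
\[
\err_i=\int_\UU|\hat p_{i,T}(u)-p_i(u)|\,du,\qquad
\bar\err_n=\frac{\sum_{i=0}^n w_{i+1}\err_i}{\sum_{i=0}^n w_{i+1}}.
\]
In this notation, the theorem of Dixit and Martin says that $\err_n\to0$ for fixed $n$.

\section{Accuracy of the PRticle filter approximation}\label{S:main}

\subsection{Conditions}

Let $(\UU,\rho)$ be a compact metric space, scaled to have diameter at most one. The data are iid from a distribution $M$, which need not be of the form \eqref{eq:mix}.

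\begin{cond}\label{c:mass}
There are $c_0,d>0$ such that every closed ball of radius $r\le1$ has $P_0$-probability at least $c_0r^d$.
\end{cond}

\begin{cond}\label{c:lip}
The kernel is positive and $|\log k(x\mid u)-\log k(x\mid v)|\le L(x)\rho(u,v)$, where $L\ge0$ and $\int e^{sL}\,dM<\infty$ for all $s>0$.
\end{cond}

Condition~\ref{c:mass} holds if $p_0$ is bounded away from zero on a $d$-dimensional convex body or compact Riemannian manifold. Under Condition~\ref{c:lip}, for any fixed $u_0$, the map $Q\mapsto\int\log\{m_Q(x)/k(x\mid u_0)\}\,M(dx)$ is weakly continuous on the probability measures on $\UU$, so it has a maximizer $P^\dagger$. The model is {\em well specified} if $M$ has density $m_P$ for some $P$, and in that case we take $P^\dagger=P$. For a signed measure $\mu$ with total variation norm $|\mu|$, and for a probability measure $Q$, put
\[
F_\mu=m_\mu/m_{P^\dagger},\qquad K(Q)=-\int\log F_Q\,dM\ge0 .
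\]
In the well-specified case, $K(Q)$ is the Kullback--Leibler divergence $\KL(m_P,m_Q)$. Write $\|\cdot\|_p$ for the $L_p(M)$ norm.

\begin{cond}\label{c:interp}
Either (a) $L$ is $M$-essentially bounded, or (b) for each $a\in(0,1)$ there is a $C_a$ such that $\|F_\mu\|_4\le C_a\|F_\mu\|_2^{1-a}|\mu|^a$ for all $\mu$.
\end{cond}

Part (b) accommodates normal mixtures with unbounded data; see Section~\ref{S:ex}. Nothing is assumed about the smoothness of $P^\dagger$, which may be discrete or singular. The critical exponent is
\[
D=\beta d,\qquad
\beta=\begin{cases}1/2&\text{if the model is well specified,}\\ 1&\text{otherwise.}\end{cases}
\]
All probabilities below refer to the data and particles jointly.

\subsection{Convergence}

\begin{thm}\label{thm:main}
Assume Conditions~\ref{c:mass}--\ref{c:interp}, and fix $\varepsilon>0$ and $\alpha\in(0,1)$. There is a constant $C$, depending on $P_0$ only through $(c_0,d)$, with the following property. For all $n\ge1$ and $T\ge CW_n^{D+\varepsilon}$, with probability at least $1-\alpha$,
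\begin{align}
\err_n&\le C\bigl(W_n^{D+\varepsilon}/T\bigr)^{1/4},\label{eq:last}\\
\bar\err_n&\le C\bigl(W_n^{D+\varepsilon}/T\bigr)^{1/2},\label{eq:avg}\\
\max_{i\le n}\,\sup_{u\in\UU}\,\bigl|\log\{\hat\Delta_i(u)/\Delta_i(u)\}\bigr|&\le C\bigl(W_n^{D+1+\varepsilon}/T\bigr)^{1/2}.\label{eq:sup}
\end{align}
\end{thm}

\begin{proof}
Given in Appendix~\ref{A:main}.
\end{proof}

Applying the theorem with $\varepsilon/2$ shows that $\err_n\to0$ in probability along any sequence $T_n\ge W_n^{D+\varepsilon}$. For $\gamma=1$, the whole run then costs $O\{n(\log n)^{D+\varepsilon}\}$ kernel evaluations. By \eqref{eq:sup}, one more power of $W_n$ makes the ratio $\hat p_{i,T}/p_i$ tend to one uniformly in $u$ and $i\le n$.

The exponent has a simple interpretation. After $n$ steps, PR can concentrate on a ball of radius about $W_n^{-\beta}$, and about $W_n^D$ draws from $P_0$ are needed to hit such a ball. The theorem says that hardly more are needed to keep the entire recursion accurate.

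\subsection{Sharpness}

\begin{thm}\label{thm:lower}
Let $\UU=[0,1]^d$ with the maximum metric and $k(x\mid u)=\nm_d(x\mid u,I_d)$. Let $M$ be either $\nm_d(0,I_d)$, for which $D=d/2$, or $\nm_d((-1,\ldots,-1)^\top,I_d)$, for which $D=d$.
\begin{enumerate}
\item[(a)] If $P_0$ is uniform and $T=o\{(W_n/\log W_n)^D\}$ as $n\to\infty$, then $\err_n\to\infty$ in probability.
\item[(b)] There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $T\ge1$, some initial density with $1/2\le p_0\le2$ satisfies
\[
\Pr\Bigl[\err_n\ge c\min\bigl\{1,\ T^{-1/2}(W_n/\log W_n)^{D/2}\bigr\}\Bigr]\ge1/3 .
\]
The same holds for $\bar\err_n$. Both statements remain true if the $\hat\Delta_i$ are replaced by any other functions computed from the data and particles alone.
\end{enumerate}
\end{thm}

\begin{proof}
Given in Appendix~\ref{A:lower}.
\end{proof}

These models satisfy Conditions~\ref{c:mass}--\ref{c:interp}; see Example~\ref{ex:normal}. So $D$ is the exact worst-case exponent for $L_1$ convergence, and \eqref{eq:avg} is optimal up to an arbitrarily small power of $W_n$.

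\subsection{Consistency of the weighted particles}

The divergence in Theorem~\ref{thm:lower}(a) takes place away from the particles, since $\hat P_{n,T}$ always has mass one. If only $\hat P_{n,T}$ is of interest, no growth condition is needed.

\begin{thm}\label{thm:cons}
Under Conditions~\ref{c:mass} and \ref{c:lip}, there is a $C$ such that, for all $n\ge1$ and $T\ge2$,
\[
\E K(\hat P_{n,T})\le C\Bigl\{\frac{\log W_n}{W_n}+\Bigl(\frac{\log T}{T}\Bigr)^{1/D}\Bigr\}.
\]
If $P^\dagger$ is unique, as it is in a well-specified identifiable model, then $\hat P_{n,T}\to P^\dagger$ weakly, in probability, as $\min(n,T)\to\infty$.
\end{thm}

\begin{proof}
Given in Appendix~\ref{A:cons}.
\end{proof}

\section{Examples}\label{S:ex}

\begin{ex}\label{ex:normal}
Let $k(x\mid u)=\nm_d(x\mid u,\Sigma)$, with $\Sigma$ fixed and $\UU\subset\RR^d$ compact. Let $M$ be a mixture of this kernel over any compactly supported distribution on $\RR^d$, not necessarily supported in $\UU$. Condition~\ref{c:lip} holds with $L(x)=C(1+|x|)$, and Condition~\ref{c:interp}(b) is verified in Appendix~\ref{A:normal}. This covers Example~1 of \citet{dm}. In its bivariate version, $(\log n)^{1+\varepsilon}$ particles are enough for $\err_n\to0$.
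\end{ex}

\begin{ex}
If $\log k(x\mid u)$ is Lipschitz in $u$, uniformly in $x$, then Conditions~\ref{c:lip} and \ref{c:interp}(a) hold for every $M$. One such kernel is the angular Gaussian in Example~2 of \citet{dm}, provided its shape parameter is confined to a compact subinterval of $(0,\infty)$. The same conditions hold for bounded data and a normal kernel mixed over a compact set of means and positive definite covariance matrices.
\end{ex}

\section{Conclusion}\label{S:concl}

We have shown that the worst-case number of particles needed for $L_1$ convergence of the PRticle filter is $W_n^{d/2+o(1)}$ in well-specified models and $W_n^{d+o(1)}$ in general. For the usual weights, this is polylogarithmic in the sample size.

Our hypotheses are stronger than those of the fixed-$n$ theorem of \citet{dm}, which needs neither iid data nor compactness, and our bounds hold with high probability rather than almost surely. The lower bounds are worst-case results, so a smooth $P^\dagger$ may allow fewer particles. We have not analyzed the adaptive versions of the filter designed to reduce attrition.

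One gap remains in the rates. The threshold for $\err_n\to0$ and the rate for $\bar\err_n$ have sharp exponents, but the rates for the final error $\err_n$ given by \eqref{eq:last} and \eqref{eq:sup} do not match Theorem~\ref{thm:lower}(b). We do not know whether $\err_n$ always obeys the bound in \eqref{eq:avg}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{A:main}

The plan is to write $\log(\hat\Delta_i/\Delta_i)$ as a linear image of some $b_i\in L_2(M)$ plus a small remainder. The leading term in the evolution of $\|b_i\|_2^2$ is then negative, by a monotonicity argument like the $H^{-1}$ method for nonlinear diffusions \citep{brezis}. Adding a multiple of a Kullback--Leibler divergence supplies a second negative term, which controls the nonlinear corrections.

\subsection{Notation}

Positive constants $c,C$ may change from line to line but never depend on $i$, $n$ or $T$. Write $M(F)=\int F\,dM$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(M)$. Put
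\[
B=e^L,\qquad [F]=\|F/B^2\|,\qquad \phi_u=F_{\delta_u},\qquad \psi(y)=e^y-1-y .
\]
All moments of $B$ are finite. For probability measures $Q$ and $Q'$, Condition~\ref{c:lip} gives
\begin{equation}\label{eq:ratio}
B^{-1}\le F_{Q'}/F_Q\le B,\qquad |\phi_u-\phi_v|/F_Q\le B^2\rho(u,v).
\end{equation}
Note that $F_{P^\dagger}=1$. Differentiating $K$ at $P^\dagger$ in the direction of $\delta_u$ gives $M(\phi_u)\le1$, and equality holds for all $u$ in the well-specified case. Since $\psi(\log t)\ge(t-1)^2/(2B^2)$ for $0<t\le B$,
\begin{equation}\label{eq:curv}
M\bigl\{\psi\bigl(\log(F_{Q'}/F_Q)\bigr)\bigr\}\ge\tfrac12[F_{Q'}-F_Q]^2,\qquad
K(Q)\ge M\{\psi(\log F_Q)\}\ge\tfrac12[F_Q-1]^2 .
\end{equation}
For a function $f$ on $\UU$, let $\|f\|_{(a)}=\sup|f|+\sup_{u\ne v}|f(u)-f(v)|/\rho(u,v)^a$. We use freely that $w_i\le2^{-1/2}$, $w_i\le2w_{i+1}$, $W_{i+1}\le2W_i$, $W_i\le C(i+1)^{1/2}$, and $W_n-2\ge W_n/5$ for $n\ge1$.

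\subsection{Three lemmas}

The first two lemmas use only Conditions~\ref{c:mass} and \ref{c:lip}.

\begin{lem}\label{lem:mart}
If $(f_i)$ is a martingale difference sequence of random Lipschitz functions on $\UU$, then $\E\sup_n\|\sum_{i\le n}f_i\|_{(1/2)}^2\le C\sum_i\E\|f_i\|_{(1)}^2$.
\end{lem}

\begin{proof}
This is Kolmogorov's chaining argument. For $j\ge0$, let $\mathcal N_j$ be a maximal set with pairwise distances exceeding $2^{-j}$. It has at most $C2^{jd}$ points by Condition~\ref{c:mass}. For a Lipschitz function $f$, let $\mathcal Df$ be the sequence consisting of one value $f(u_0)$ and all the numbers
\[
2^{j/2}\{f(u)-f(v)\},\qquad j\ge0,\quad u,v\in\mathcal N_j\cup\mathcal N_{j+1},\quad \rho(u,v)\le3\cdot2^{-j}.
\]
Level $j$ has at most $C4^{jd}$ entries, each bounded by $3\cdot2^{-j/2}\|f\|_{(1)}$. Hence $\|\mathcal Df\|_{\ell_q}\le C\|f\|_{(1)}$ for $q=4d+2$. If $2^{-j-1}<\rho(u,v)\le2^{-j}$, telescoping along the points of $\mathcal N_j,\mathcal N_{j+1},\ldots$ nearest to $u$ and to $v$ gives $|f(u)-f(v)|\le C2^{-j/2}\|\mathcal Df\|_{\ell_\infty}$. Hence $\|f\|_{(1/2)}\le C\|\mathcal Df\|_{\ell_q}$.

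For $2\le q<\infty$, martingale differences $y_i$ in $\ell_q$ satisfy $\E\|\sum y_i\|_{\ell_q}^2\le C_q\sum\E\|y_i\|_{\ell_q}^2$ \citep{pisier}. Apply this and Doob's inequality to $y_i=\mathcal Df_i$.
\end{proof}

Next, consider PR iterates $Q_i=\Delta_iQ_0$ from an arbitrary nonrandom probability measure $Q_0$, with $\Delta_i$ defined on all of $\UU$ as in \eqref{eq:pr}. Put
\[
K_i=K(Q_i),\qquad S_i=\sum_{j<i}w_{j+1}K_j,\qquad g_i(u)=M(\phi_u/F_{Q_i})-1 .
\]
The following lemma adapts known techniques. The Kullback--Leibler and supermartingale calculations go back to \citet{tmg} and \citet{mt}; see also \citet{oll}. Logarithmic bounds like (iii), for deterministic multiplicative updates, are in \citet{chizat}. Part (v) uses the suffix-averaging device of \citet{sz}.

\begin{lem}\label{lem:path}
There is a random variable $R\ge0$ with $\E R^2\le C$ such that the following hold, with constants free of $Q_0$.
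\begin{enumerate}
\item[(i)] $|\log\Delta_i(u)-\log\Delta_i(v)|\le C\Lambda_i\rho(u,v)+R\rho(u,v)^{1/2}$ with $\Lambda_i=W_i$. In the well-specified case, this also holds with $\Lambda_i=(W_iS_i)^{1/2}$.
\item[(ii)] $\max_u\log\Delta_i(u)\ge S_i-R$.
\item[(iii)] If $Q_0$ gives mass at least $\pi$ to every ball of a given radius $r\le1$, then $S_i\le C\{\log(1/\pi)+W_ir^{1/\beta}+R\}$.
\item[(iv)] $\E\,\KL(Q_s,Q_n)\le(W_n-W_s)(\E K_s+Cw_{s+1})$ for $s\le n$.
\item[(v)] $\E K_n\le C(1+\E S_{n+1})/W_n$.
\item[(vi)] $K_i+C\sum_{j>i}w_j^2$ is a supermartingale.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G_j(u)=(\phi_u/F_{Q_j})(X_{j+1})-1$, which has conditional mean $g_j(u)$ given the past. By \eqref{eq:ratio}, $-1\le G_j\le B(X_{j+1})$ and $\|G_j\|_{(1)}\le2B(X_{j+1})^2$. As $1+w_{j+1}G_j\ge1-2^{-1/2}$,
\[
\|\log(1+w_{j+1}G_j)-w_{j+1}G_j\|_{(1)}\le Cw_{j+1}^2B(X_{j+1})^3 .
\]
Lemma~\ref{lem:mart} and $\sum w_j^2<\infty$ now show that $\E R^2\le C$ for
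\[
R=\sup_i\Bigl\|\log\Delta_i-\sum_{j<i}w_{j+1}g_j\Bigr\|_{(1/2)} .
\]
Also, the inequality $t-1\ge\log t$ gives, for every probability measure $Q$,
\begin{equation}\label{eq:compare}
\int g_j\,dQ=M(F_Q/F_{Q_j})-1\ge K_j-K(Q).
\end{equation}

(i) Each $g_j$ has Lipschitz constant at most $M(B^2)$. In the well-specified case, $g_j(u)=M\{(\phi_u/F_{Q_j})(1-F_{Q_j})\}$, so the constant is at most $\|B^4\|\,[F_{Q_j}-1]\le CK_j^{1/2}$. Sum over $j$, using Cauchy--Schwarz in the second case.

(ii) Integrate $\log\Delta_i$ against $P^\dagger$ and use \eqref{eq:compare}.

(iii) Restrict the integral $1=\int\Delta_i\,dQ_0$ to the ball of radius $r$ around a maximizer of $\Delta_i$. Parts (i) and (ii) give $S_i\le\log(1/\pi)+C\Lambda_ir+2R$. If $\beta=1/2$, use $Cr(W_iS_i)^{1/2}\le S_i/2+C^2W_ir^2/2$.

(iv) We have $\KL(Q_s,Q_n)=-\sum_{j=s}^{n-1}\int\log(1+w_{j+1}G_j)\,dQ_s$. Taking conditional expectations term by term and using \eqref{eq:compare} with $Q=Q_s$ yields
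\begin{equation}\label{eq:suffix}
\E\,\KL(Q_s,Q_n)+\sum_{j=s}^{n-1}w_{j+1}\E K_j\le(W_n-W_s)(\E K_s+Cw_{s+1}).
\end{equation}

(v) Put $\ell_s=W_{n+1}-W_s$ and $A_s=\ell_s^{-1}\sum_{j=s}^nw_{j+1}\E K_j$. By \eqref{eq:suffix} with $n+1$ in place of $n$, $A_s\le\E K_s+Cw_{s+1}$. Hence, for $s<n$,
\[
\ell_{s+1}A_{s+1}=\ell_sA_s-w_{s+1}\E K_s\le\ell_{s+1}A_s+Cw_{s+1}^2 .
\]
It follows that $\E K_n=A_n\le\E S_{n+1}/\ell_0+C\sum_{s=1}^nw_s^2/\ell_s$, and it remains to bound the last sum by $C/W_n$. Since $\ell_s\ge(n+1-s)w_{n+1}$, the terms with $s>n/2$ contribute at most $Cw_n\log(n+1)\le C/W_n$. If $\gamma<1$, all the other terms have $\ell_s\ge cW_n$. If $\gamma=1$, this is true for $s\le\sqrt n$, while the terms with $\sqrt n<s\le n/2$ have $\ell_s\ge c$ and contribute at most $Cn^{-1/2}$.

(vi) We have $F_{Q_{j+1}}/F_{Q_j}=1+w_{j+1}\int G_j(u)(\phi_u/F_{Q_j})\,Q_j(du)$, and the integral is an average of values of $G_j$. Therefore
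\[
K_{j+1}-K_j\le-w_{j+1}\int G_j(1+g_j)\,dQ_j+Cw_{j+1}^2B(X_{j+1})^2 .
\]
As $\int g_j\,dQ_j=0$, the last integral has conditional mean $\int g_j^2\,dQ_j\ge0$.
\end{proof}

For the third lemma we need a consequence of H\"older's inequality. On any probability space, if $\Psi\ge1$ and $|F|\le\Psi$, then
\begin{equation}\label{eq:holder}
\|\Psi^2F\|_p\le\|\Psi^4\|_{p/a}\,\|F/\Psi^2\|_p^{1-a},\qquad p\ge1,\quad 0<a<1 .
\end{equation}

\begin{lem}\label{lem:prod}
Assume Conditions~\ref{c:lip} and \ref{c:interp}, and let $\kappa\in(0,1)$. There is a finite nonincreasing function $\omega$ on $[1,\infty)$, tending to zero, such that for all $t\ge1$, signed measures $\mu$ and probability measures $Q$,
\[
\|B^2F_\mu(F_Q-1)\|^2\le\omega(t)\,\bigl(|\mu|^2+t^\kappa[F_\mu]^2\bigr)\,\{K(Q)+1/t\}.
\]
\end{lem}

\begin{proof}
Under Condition~\ref{c:interp}(a), $u\mapsto\phi_u$ is Lipschitz into $L_\infty(M)$, so $\{F_\mu:|\mu|\le1\}$ is totally bounded in $L_\infty(M)$. Let
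\[
\omega_0(t)=\sup\{\|F_\mu\|_\infty^2:|\mu|^2+t^\kappa[F_\mu]^2\le1\}.
\]
If $\omega_0$ did not tend to zero, some sequence of these functions would converge in $L_\infty(M)$ to a nonzero $F$ with $[F]=0$, which is impossible. Since $B$ is bounded, \eqref{eq:curv} shows that $\omega=C\omega_0$ works.

Under Condition~\ref{c:interp}(b), for $|\mu|=1$, two uses of \eqref{eq:holder} with $\Psi=B$ give
\[
\|BF_\mu\|_4\le C\|F_\mu\|_4^{1-a}\le C\|F_\mu\|^{(1-a)^2}\le C[F_\mu]^{(1-a)^3}.
\]
So $\|BF_\mu\|_4\le C_a[F_\mu]^{1-a}|\mu|^a$ for every $a\in(0,1)$ and every $\mu$. With $a=1/2$, this gives $\|BF_\mu\|_4^2\le Ct^{-\kappa/2}(|\mu|^2+t^\kappa[F_\mu]^2)$. Applied to $Q-P^\dagger$ with $a=\kappa/4$, it gives
\[
\|B(F_Q-1)\|_4^2\le CK(Q)^{1-\kappa/4}\le Ct^{\kappa/4}\{K(Q)+1/t\}.
\]
By Cauchy--Schwarz, $\omega(t)=Ct^{-\kappa/4}$ works.
\end{proof}

From now on, $K_i,S_i,g_i,G_i,R$ refer to the run from $P_0$. The same symbols with hats refer to the run from $\hat P_0$, to which Lemma~\ref{lem:path} applies conditionally on the particles. Taking $r=W_i^{-\beta}$ in (iii) and then using (v), we obtain
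\begin{equation}\label{eq:risk}
S_{i+1}\le C(\log W_i+R),\qquad \E K_i\le C\log W_i/W_i,\qquad i\ge0 .
\end{equation}

\subsection{Localization}\label{A:local}

For $h\in(0,1/2]$, take a maximal set with pairwise distances exceeding $h/2$, and partition $\UU$ into its Voronoi cells $J$, breaking ties in a fixed order. Each cell has diameter at most $h$ and satisfies $P_0(J)\ge c_0(h/4)^d$. Write $u_J$ for the center of $J$, and $\bar u$ for the center of the cell containing $u$. Let
\[
\mathcal A=\bigl\{|\hat P_0(J)/P_0(J)-1|\le1/20\text{ for all cells }J\bigr\}.
\]
The binomial Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr(\mathcal A^c)\le Ch^{-d}\exp(-cTh^d).
\end{equation}
A ball of radius $r\in[2h,1]$ contains every cell that meets the concentric ball of radius $r/2$. Hence,
\begin{equation}\label{eq:balls}
\text{on $\mathcal A$, every ball of radius $r\in[2h,1]$ has $\hat P_0$-mass at least $c_0(r/2)^d/2$.}
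\end{equation}

Now fix $n$ and $T$, and set
\[
W=W_n,\quad \lambda=(W^{D+\varepsilon}/T)^{1/2},\quad \sigma=\gamma-\tfrac12,\quad
\kappa=\min\Bigl\{\frac\sigma4,\frac{\varepsilon}{d+3}\Bigr\},\quad h=h_0W^{-\beta-\kappa},
\]
with $h_0\le1/2$ to be chosen. Then $(Th^d)^{-1}\le h_0^{-d}\lambda^2W^{-3\kappa}$. For $i\le n$ we have $W_i^{-\beta}\ge2h$. So, conditionally on particles in $\mathcal A$, \eqref{eq:risk} also holds for the hatted run for $i\le n$, with constants free of $h_0$.

Call a time $i\le n$ {\em good} if
\begin{enumerate}
\item[(G1)] $S_{i+1}+\hat S_{i+1}\le C_1\log W_i$;
\item[(G2)] $\max_ug_i(u)\le C_1W_i^{-\kappa}$;
\item[(G3)] $\log\Delta_i$ oscillates by at most $1/20$ on each cell.
\end{enumerate}
Let $I_i$ indicate that $\mathcal A$ occurs and the times $0,\ldots,i$ are good. It is measurable with respect to the $\sigma$-field $\mathcal F_i$ generated by the particles and $X_1,\ldots,X_i$. We claim that, for suitable constants $C_1$ and $h_0$,
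\begin{equation}\label{eq:good}
\Pr(I_n=1)\ge1-4\alpha\quad\text{whenever $\lambda$ is below a small constant.}
\end{equation}

First, by \eqref{eq:risk} for both runs, the probability that $\mathcal A$ occurs and (G1) fails for some $i\le n$ is at most $\alpha$ if $C_1$ is large.

Second, the supermartingale in Lemma~\ref{lem:path}(vi) has mean at most $CW_i^{-\sigma}$ at time $i$. Applying its maximal inequality from the first time that $W_i\ge2^l$ gives
\[
\Pr\Bigl(\sup_{i:W_i\ge2^l}K_i>t2^{-l\sigma/2}\Bigr)\le Ct^{-1}2^{-l\sigma/2}.
\]
Summing over $l\ge1$ yields $\Pr(\sup_iW_i^{\sigma/2}K_i>2t)\le C/t$. Since $M(\phi_u)\le1$, we have $g_i(u)\le M(B|F_{P_i}-1|)\le CK_i^{1/2}$. So, if $C_1$ is large, (G2) holds for all $i$ with probability at least $1-\alpha$. Fix such a $C_1$.

Third, under (G1), Lemma~\ref{lem:path}(i) bounds the oscillation in (G3) by
\[
CW^\beta(1+C_1\log W)^{1/2}h+Rh^{1/2}\le Ch_0+Rh_0^{1/2}.
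\]
Fix $h_0$ so that this exceeds $1/20$ with probability at most $\alpha$.

Finally, the right side of \eqref{eq:chernoff} is at most $\alpha$, uniformly in $W$, when $\lambda$ is small. This proves \eqref{eq:good}. The hypothesis on $T$ allows us to assume that $\lambda$ is this small and at most $1/10$. Constants may now depend on $C_1$, $h_0$ and $\alpha$.

\subsection{Decomposition of the error}

Let $\tilde P_i=\Delta_i\hat P_0$ be the particle measure with the exact PR weights. Define
\[
\xi_i=\log(\hat\Delta_i/\Delta_i),\qquad V_i=\int\psi(\xi_i)\,d\tilde P_i,\qquad f_i=F_{P_i},\qquad\hat f_i=F_{\hat P_i},
\]
so that $\hat P_i=e^{\xi_i}\tilde P_i$. The sampling error of $\tilde P_i$ is described by
\begin{gather*}
\nu_i=\sum_J\{\tilde P_i(J)-P_i(J)\}\delta_{u_J},\qquad
\res_i=\int(\phi_u-\phi_{\bar u})\,(\tilde P_i-P_i)(du),\\
Z_i=\sum_J\frac{\{\tilde P_i(J)-P_i(J)\}^2}{P_i(J)}+h^{-2}\|B^6\res_i\|^2 .
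\end{gather*}
We have $F_{\tilde P_i}-f_i=F_{\nu_i}+\res_i$ and $|\nu_i|^2\le Z_i$.

Given the data, $\tilde P_i(J)-P_i(J)$ and $\res_i$ are averages of $T$ centered iid terms. So the conditional mean of $Z_i$ is at most
\[
\frac1T\sum_J\frac{\int_J\Delta_i^2\,dP_0}{P_i(J)}+\frac CT\int\Delta_i^2\,dP_0\le\frac CT\sum_J\sup_J\Delta_i .
\]
Property (G3) depends only on the data, and it implies $\sup_J\Delta_i\le2P_i(J)/P_0(J)$. Therefore
\begin{equation}\label{eq:Z}
\E(I_iZ_i)\le C(Th^d)^{-1}\le C\lambda^2W^{-3\kappa}.
\end{equation}

On $\{I_i=1\}$, the event $\mathcal A$ and (G3) place $\tilde P_i(J)/P_i(J)$ between $0.95e^{-0.05}$ and $1.05e^{0.05}$. Hence
\begin{equation}\label{eq:cells}
|1-P_i(J)/\tilde P_i(J)|\le1/8\ \text{ for all $J$},\qquad \tilde P_i(\UU)\le2 .
\end{equation}
Since $\psi(y)\ge(e^{y/2}-1)^2$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:pinsker}
|\hat P_i-\tilde P_i|^2\le V_i\int(e^{\xi_i/2}+1)^2\,d\tilde P_i\le6V_i .
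\end{equation}
Put $\mu_i=\hat P_i-\tilde P_i+\nu_i$, so that $\hat f_i-f_i=F_{\mu_i}+\res_i$, and define
\[
z_i=1/\hat f_i-1/f_i,\qquad b_i=\sum_{j<i}w_{j+1}z_j,\qquad \eta_i(u)=\xi_i(u)-\langle b_i,\phi_u\rangle .
\]
Write $\|\eta_i\|_\infty=\sup_u|\eta_i(u)|$. Since $|z_i|\le B^2|F_{\mu_i}+\res_i|$, on $\{I_i=1\}$ we have
\begin{equation}\label{eq:muz}
|\mu_i|^2+\|B^4z_i\|^2\le C(V_i+Z_i),\qquad [F_{\mu_i}]^2\le2[\hat f_i-f_i]^2+2Z_i .
\end{equation}

\subsection{A one-step inequality}

Let $\theta=1/(4+8C_1)$, $\theta_i=\theta W_i^\kappa$, and
\[
\Phi_i=\|b_i\|^2+\theta_iV_i,\qquad
\Omega_i=\omega(W_i)(K_i+\hat K_i+1/W_i),\qquad
Y_i=W^\kappa Z_i+\|\eta_i\|_\infty^2 .
\]
We prove that, on $\{I_i=1\}$,
\begin{equation}\label{eq:step}
\E(\Phi_{i+1}\mid\mathcal F_i)\le(1+a_i)\Phi_i-w_{i+1}V_i+Cw_{i+1}Y_i,\qquad a_i=Cw_{i+1}(\Omega_i+h^2+w_{i+1}).
\end{equation}
In this subsection we mostly drop the subscript $i$, and we write $w=w_{i+1}$ and $X=X_{i+1}$.

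\medskip\noindent{\em The term $V$.}
The pair $(\tilde P_{i+1},\hat P_{i+1})$ is the convex combination, with coefficients $1-w$ and $w$, of
\[
(\tilde P,\hat P)\qquad\text{and}\qquad\Bigl(\frac{\phi_u(X)}{f(X)}\tilde P,\ \frac{\phi_u(X)}{\hat f(X)}\hat P\Bigr).
\]
The log-ratio of the second pair is $\xi-y(X)$, where $y=\log(\hat f/f)$. The map $(s,t)\mapsto s\psi(\log(t/s))$ is jointly convex, and $\psi(\xi-y)=\psi(\xi)+(e^{-y}-1)e^\xi+y$. Hence
\[
V_{i+1}\le(1-w)V+w\Bigl\{\int\psi(\xi(u))\frac{\phi_u}{f}\,\tilde P(du)-\psi(y)+y\,\frac{F_\nu+\res}{f}\Bigr\}(X).
\]
Take the conditional mean of the three terms in braces. The first is $\int\psi(\xi)(1+g)\,d\tilde P\le(1+C_1W_i^{-\kappa})V$ by (G2). The second is at most $-\frac12[\hat f-f]^2$ by \eqref{eq:curv}. As $|y|\le B|\hat f-f|$, the third is at most $[\hat f-f]\,\|B^4(F_\nu+\res)\|\le\frac14[\hat f-f]^2+CZ$. Now $\theta_i\le\theta_{i+1}\le\min(\theta_i+\theta w,2\theta_i)$ and $\theta(1+2C_1)=1/4$, so
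\begin{equation}\label{eq:Vstep}
\E(\theta_{i+1}V_{i+1}\mid\mathcal F_i)\le\theta_iV+w\bigl\{\tfrac14V-\tfrac14\theta_i[\hat f-f]^2+CW^\kappa Z\bigr\}.
\end{equation}

\medskip\noindent{\em The term $b$.}
We have $\|b_{i+1}\|^2=\|b\|^2+2w\langle b,z\rangle+w^2\|z\|^2$, and
\begin{equation}\label{eq:z}
z=-F_\mu+F_\mu\{1-1/(f\hat f)\}-\res/(f\hat f).
\end{equation}
We treat the three terms in turn. With $\zeta(u)=\langle b,\phi_u\rangle=\xi(u)-\eta(u)$,
\[
-\langle b,F_\mu\rangle=-\int\xi(e^\xi-1)\,d\tilde P+\int\eta\,d(\hat P-\tilde P)-\int\zeta\,d\nu .
\]
The first summand is at most $-V$, because $\xi\psi'(\xi)\ge\psi(\xi)$. The second is at most $V/8+C\|\eta\|_\infty^2$ by \eqref{eq:pinsker}. For the third, let $q(u)=1-P_i(J)/\tilde P(J)$ for $u\in J$. Then
\[
\int\zeta\,d\nu=\int q(u)\zeta(\bar u)\,\tilde P(du),\qquad \int|q|\,d\tilde P\le Z^{1/2},\qquad\int q^2\,d\tilde P\le2Z,
\]
and $|\zeta(\bar u)-\xi(u)|\le Ch\|b\|+\|\eta\|_\infty$. For $s\ge-1$ we have $\sup_y\{sy-\psi(y)\}=(1+s)\log(1+s)-s\le s^2$. By \eqref{eq:cells} we may take $s=-8q$, which gives $-q\xi\le\psi(\xi)/8+8q^2$. Altogether,
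\begin{equation}\label{eq:b1}
-2\langle b,F_\mu\rangle\le-\tfrac32V+C(Z+\|\eta\|_\infty^2+h^2\|b\|^2).
\end{equation}

For the second term of \eqref{eq:z}, note that $|1-1/(f\hat f)|\le B^2(|f-1|+|\hat f-1|)$. Lemma~\ref{lem:prod} with $t=W_i$, together with \eqref{eq:muz}, gives
\[
\|F_\mu\{1-1/(f\hat f)\}\|^2\le C\Omega_i\bigl(V+W_i^\kappa[\hat f-f]^2+W_i^\kappa Z\bigr).
\]
Therefore
\begin{equation}\label{eq:b2}
2\bigl\langle b,F_\mu\{1-1/(f\hat f)\}\bigr\rangle\le\tfrac14\theta\bigl(V+W_i^\kappa[\hat f-f]^2+W_i^\kappa Z\bigr)+C\Omega_i\|b\|^2 .
\end{equation}
The last term of \eqref{eq:z} and the quadratic term satisfy
\begin{equation}\label{eq:b3}
2|\langle b,\res/(f\hat f)\rangle|\le h^2\|b\|^2+Z,\qquad w^2\|z\|^2\le Cw^2\Phi_i+CwZ .
\end{equation}
Combine \eqref{eq:Vstep} with \eqref{eq:b1}--\eqref{eq:b3}. The terms in $[\hat f-f]^2$ cancel, and the coefficient of $wV$ is at most $\frac14-\frac32+\frac14=-1$. This proves \eqref{eq:step}.

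\subsection{Summation over the run}

On $\{I_i=1\}$, (G1) gives $\sum_{j\le l}w_{j+1}(K_j+\hat K_j+1/W_j)\le C\log W_l$ for all $l\le i$. Splitting the indices according to whether $W_j\le t$, we get
\[
\sum_{j\le i}w_{j+1}\Omega_j\le C\omega(1)\log t+C\omega(t)\log W_i,\qquad t\ge2 .
\]
Also $\sum_{j\le n}w_{j+1}(h^2+w_{j+1})\le C$, since $h^2\le1/W$. Choosing $t$ to be a large constant shows that the products $\Pi_i=\prod_{j<i}(1+a_j)$ satisfy
\begin{equation}\label{eq:growth}
1\le\Pi_{i+1}\le CW_i^\kappa\qquad\text{on }\{I_i=1\}.
\end{equation}

We now use the discounting argument of \citet{rs}. Let $\tau=\sum_{i=0}^nI_i$, so that $I_i=1$ exactly when $i<\tau$, and put
\[
N_l=\frac{\Phi_{l\wedge\tau}}{\Pi_{l\wedge\tau}}+\sum_{i<l}\frac{I_iw_{i+1}V_i}{\Pi_{i+1}},\qquad 0\le l\le n+1 .
\]
Then $N_l\ge0$ and $N_0=0$. Since $\Pi_{l+1}$ is $\mathcal F_l$-measurable, \eqref{eq:step} gives
\begin{equation}\label{eq:N}
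\E(N_{l+1}\mid\mathcal F_l)\le N_l+Cw_{l+1}I_lY_l,\qquad l\le n .
\end{equation}
Write $\lambda_0=\lambda W^{-\kappa}$, $v_i=\E(I_iV_i)$ and $H_l=\E\max_{i\le l}I_i\|\eta_i\|_\infty^2$. By \eqref{eq:Z}, $\E(I_iY_i)\le C\lambda_0^2+H_i$. So \eqref{eq:growth} and \eqref{eq:N} yield
\begin{equation}\label{eq:partial}
\sum_{i<l}w_{i+1}W_i^{-\kappa}v_i\le C\sum_{i<l}w_{i+1}(\lambda_0^2+H_i),\qquad l\le n+1 .
\end{equation}

It remains to bound $H_l$. With $w=w_{i+1}$ and $X=X_{i+1}$, we have $\hat G_i(u)-G_i(u)=(\phi_uz_i)(X)$. Put $G^t=(1-t)G_i+t\hat G_i$. Integrating the derivative of $t\mapsto\log(1+wG^t)$ gives
\[
\eta_{i+1}(u)-\eta_i(u)=w\bigl\{(\phi_uz_i)(X)-\langle\phi_u,z_i\rangle\bigr\}-w^2(\phi_uz_i)(X)\int_0^1\frac{G^t(u)}{1+wG^t(u)}\,dt .
\]
The first term is a martingale difference whose squared $\|\cdot\|_{(1)}$ norm has conditional mean at most $Cw^2\|B^2z_i\|^2$. The second has $\|\cdot\|_{(1)}$ norm at most $Cw^2(B^4|z_i|)(X)$. On $\{I_l=1\}$ we have $\eta_l=\sum_{i<l}I_i(\eta_{i+1}-\eta_i)$. Apply Lemma~\ref{lem:mart} to the first terms, and Cauchy--Schwarz with $\sum w_i^2<\infty$ to the second. By \eqref{eq:muz} and \eqref{eq:Z},
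\begin{equation}\label{eq:H}
H_l\le C\sum_{i<l}w_{i+1}^2(v_i+\lambda_0^2),\qquad l\le n .
\end{equation}
Inequality \eqref{eq:partial} holds for every $l$. By Abel summation, it is therefore preserved when the $i$th summands on both sides are multiplied by the decreasing factor $(i+1)^{-1/2}$. Moreover, $w_{i+1}\le C(i+1)^{-1/2}W_i^{-\kappa}$ by the choice of $\kappa$. Substituting into \eqref{eq:H},
\[
H_l\le C\lambda_0^2+C\sum_{i<l}(i+1)^{-\gamma-1/2}H_i .
\]
The coefficients are summable because $\gamma>1/2$. The discrete Gronwall inequality and \eqref{eq:partial} now give
\begin{equation}\label{eq:moments}
H_n\le C\lambda_0^2,\qquad\sum_{i=0}^nw_{i+1}v_i\le CW^{1-\kappa}\lambda^2 .
\end{equation}
Stopping \eqref{eq:N} when $N_l$ first exceeds $t$ also gives $\Pr(\max_lN_l>t)\le CW\lambda_0^2/t$. By \eqref{eq:good}, \eqref{eq:growth} and Markov's inequality, with probability at least $1-7\alpha$,
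\begin{equation}\label{eq:event}
I_n=1,\quad\max_{i\le n}\|b_i\|\le CW^{1/2}\lambda,\quad\max_{i\le n}\|\eta_i\|_\infty\le C\lambda,\quad\sum_{i=0}^nw_{i+1}V_i\le CW\lambda^2 .
\end{equation}

\subsection{Completion of the proof}

Suppose that \eqref{eq:event} holds. Since $|\xi_i(u)|\le\|B\|\,\|b_i\|+\|\eta_i\|_\infty$, we obtain \eqref{eq:sup}.

For $u$ and $v$ in the same cell, $|\xi_i(u)-\xi_i(v)|\le Ch\|b_i\|+2\|\eta_i\|_\infty\le C\lambda$. Hence $|e^{\xi_i(u)}-1|\le C|e^{\xi_i(v)}-1|+C\lambda$. On each cell $J$, integrate $u$ against $P_i$ and $v$ against $\tilde P_i/\tilde P_i(J)$. Summing over cells and using \eqref{eq:cells},
\begin{equation}\label{eq:transfer}
\err_i=\int|e^{\xi_i}-1|\,dP_i\le C\bigl(|\hat P_i-\tilde P_i|+\lambda\bigr),\qquad i\le n .
\end{equation}
Now \eqref{eq:avg} follows from \eqref{eq:pinsker}, \eqref{eq:event} and Cauchy--Schwarz.

For \eqref{eq:last}, we compare time $n$ with a nearby time at which $v_s$ is small. Let $\ell=\lambda W/\log W$, and let $s_0$ be the least $s$ with $W-W_s\le\ell$. Since $\lambda\le1/10$, we have $\ell<W/5\le W-W_0$. Thus $s_0\ge1$ and
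\[
\sum_{s=s_0}^nw_{s+1}\ge\tfrac12(W-W_{s_0-1})>\ell/2 .
\]
By \eqref{eq:moments}, some nonrandom $s\in[s_0,n]$ has $v_s\le CW^{1-\kappa}\lambda^2/\ell\le C\lambda$. As $W_s\ge W/2$, Lemma~\ref{lem:path}(iv) and \eqref{eq:risk}, for both runs, give
\[
\E\,\KL(P_s,P_n)+\E\{1_{\mathcal A}\KL(\hat P_s,\hat P_n)\}\le C\ell\log W/W=C\lambda .
\]
Conditioning on the data shows that $\E|\tilde P_s-\tilde P_n|=\E|P_s-P_n|$. So, by Pinsker's inequality and \eqref{eq:pinsker},
\[
\E\bigl(I_n|\hat P_n-\tilde P_n|\bigr)\le\E\bigl(1_{\mathcal A}|\hat P_n-\hat P_s|\bigr)+(6v_s)^{1/2}+\E|P_s-P_n|\le C\lambda^{1/2}.
\]
Markov's inequality and \eqref{eq:transfer} give \eqref{eq:last} outside one more event of probability $\alpha$. Replacing $\alpha$ by $\alpha/8$ completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{A:lower}

Write $W=W_n$ and $|u|_1=\sum_ju_j$. The ratio $k(x\mid u)/k(x\mid0)$ has $M$-mean $1$ for the first choice of $M$, and $e^{-|u|_1}$ for the second. By Jensen's inequality, we may take $P^\dagger=\delta_0$ in both cases. In the first case, \eqref{eq:curv} gives
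\[
\int|u|_1\,Q(du)=\int\Bigl(\sum_jx_j\Bigr)\{F_Q(x)-1\}\,M(dx)\le CK(Q)^{1/2}.
\]
In the second, $K(Q)\ge1-M(F_Q)=\int(1-e^{-|u|_1})\,Q(du)$. So in both cases
\begin{equation}\label{eq:corner}
K(Q)\ge c\Bigl\{\int|u|_1\,Q(du)\Bigr\}^{1/\beta}.
\end{equation}

(a) Put $r=(t_n\log W/W)^\beta$, where $t_n\to\infty$ so slowly that $Tr^d\to0$. With probability tending to one, no particle lies in $[0,r]^d$. Then \eqref{eq:corner} gives $\hat K_i\ge cr^{1/\beta}$ for all $i$, and hence $\hat S_n\ge ct_n\log W$. Apply Lemma~\ref{lem:path}(i)--(ii) on the ball of radius $1/W$ around a maximizer of $\hat\Delta_n$. This gives
\[
1+\err_n\ge\int\hat\Delta_n\,dP_0\ge W^{-d}\exp(ct_n\log W-C-2\hat R),
\]
which tends to infinity in probability.

(b) We use Le Cam's two-point method \citep[e.g.,][Chapter~2]{tsy}. Let $P_0$ be uniform, $r=(C_2\log W/W)^\beta$ and $\mathcal B=[0,r]^d$. By \eqref{eq:corner}, $P_n(\mathcal B^c)\le CK_n^\beta/r$. By \eqref{eq:risk}, we can fix $C_2$ so that $P_n(\mathcal B)\ge1/2$ with probability at least $0.9$. Take $n$ large enough that $r^d\le1/4$. Define a second initial guess $P_0'$ by
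\[
p_0'=1+\vartheta(1_{\mathcal B}-r^d),\qquad\vartheta=\tfrac14\min\{1,(Tr^d)^{-1/2}\},
\]
and let $\Delta_n'$ be its exact PR multiplier. The Kullback--Leibler divergence between the two laws of the particles is at most $T\vartheta^2r^d\le1/16$. By Pinsker's inequality, the probability of any event changes by less than $0.18$ when $P_0$ is replaced by $P_0'$ as the particle law.

Since $\int\Delta_n'\,dP_0'=1$, on the event $P_n(\mathcal B)\ge1/2$ we have
\[
\int(\Delta_n-\Delta_n')\,dP_0'=\vartheta\{P_n(\mathcal B)-r^d\}\ge\vartheta/4 .
\]
As $p_0'\le2$, on that event every function $\hat\Delta$ satisfies
\[
2\int|\hat\Delta-\Delta_n|\,dP_0+\int|\hat\Delta-\Delta_n'|\,dP_0'\ge\vartheta/4 ,
\]
so one of the two integrals is at least $\vartheta/12$. The probabilities of an error of at least $\vartheta/12$ under the two initial guesses therefore sum to at least $0.9-0.18>2/3$. This proves the claim for $\err_n$.

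For $\bar\err_n$, replace $P_n$, $\Delta_n$, $\Delta_n'$ and $\hat\Delta$ by their averages over $0\le i\le n$ with weights proportional to $w_{i+1}$. By convexity, the value of $K$ at the averaged measure is at most $CS_{n+1}/W$, which has mean at most $C\log W/W$. The same argument applies, and $\bar\err_n$ is at least the $L_1$ distance between the averaged densities.

\section{Proof of Theorem~\ref{thm:cons}}\label{A:cons}

By \eqref{eq:ratio}, $K\le M(L)$ everywhere. Let $h=(C_3\log T/T)^{1/d}$, with $C_3$ a large constant. If $h>1/2$, the bound is trivial. Otherwise, use the partition of Section~\ref{A:local} with this $h$. By \eqref{eq:chernoff}, $\Pr(\mathcal A^c)\le CT^{-1/D}$. On $\mathcal A$, apply \eqref{eq:balls} and Lemma~\ref{lem:path}(iii) and (v), with $r=\max(2h,W_n^{-\beta})$, to get
\[
\E(\hat K_n\mid U_1,\ldots,U_T)\le C\bigl(\log W_n/W_n+h^{1/\beta}\bigr).
\]
This proves the bound. Finally, $K$ is continuous on the weakly compact set of probability measures on $\UU$. If $P^\dagger$ is its only zero, then $K$ is bounded away from zero outside each neighborhood of $P^\dagger$, and convergence follows from Markov's inequality.

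\section{Details for Example~\ref{ex:normal}}\label{A:normal}

After a linear change of variables, we may take $\Sigma=I_d$. Let $\varphi$ be the standard normal distribution, let $|\mu|=1$, and put $H_\mu(x)=\int\exp(u^\top x-|u|^2/2)\,\mu(du)$. Let $H_{\mu,j}$ be the component of $H_\mu$ in the span of the Hermite polynomials of degree $j$. By the Hermite generating function,
\[
\|H_{\mu,j}\|_{L_2(\varphi)}\le\min\bigl\{C^j/\sqrt{j!},\ \|H_\mu\|_{L_2(\varphi)}\bigr\}.
\]
Gaussian hypercontractivity \citep[Chapter~5]{janson} states that $\|H_{\mu,j}\|_{L_4(\varphi)}\le3^{j/2}\|H_{\mu,j}\|_{L_2(\varphi)}$. Hence, for $a\in(0,1)$,
\[
\|H_\mu\|_{L_4(\varphi)}\le\|H_\mu\|_{L_2(\varphi)}^{1-a}\sum_{j\ge0}3^{j/2}\bigl(C^j/\sqrt{j!}\bigr)^a\le C_a\|H_\mu\|_{L_2(\varphi)}^{1-a}.
\]
Let $\Psi(x)=\exp\{C(1+|x|)\}$. For large $C$, compactness of the supports gives $|H_\mu|\le\Psi$ and places both $H_{P^\dagger}$ and $dM/d\varphi$ in $[1/\Psi,\Psi]$. Since $F_\mu=H_\mu/H_{P^\dagger}$, the last display and two uses of \eqref{eq:holder} give
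\[
\|F_\mu\|_4\le\|\Psi^2H_\mu\|_{L_4(\varphi)}\le C_a\|H_\mu/\Psi^2\|_{L_2(\varphi)}^{(1-a)^3}\le C_a\|F_\mu\|_2^{(1-a)^3}.
\]
As $a$ is arbitrary, Condition~\ref{c:interp}(b) follows by homogeneity.

\end{document}
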